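\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Sclass}{\mathcal S}
\newcommand{\Tset}{\mathcal T}
\newcommand{\Fir}{\mathcal F}
\newcommand{\Hull}{\mathcal W}
\newcommand{\Hclass}{\mathcal H_{\infty,\rho}^{K}}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]
  {\begin{pf*}{#1.}}
  {\unskip\nobreak\hfill$\blacksquare$\end{pf*}}

\begin{document}
\begin{frontmatter}
\title{Order-Optimal Experiments for Reaching the Noise Floor in Worst-Case $\mathcal H_\infty$ Identification}
\author{Claude}
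\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how long an experiment must last for worst-case $\mathcal H_\infty$ identification to reach the limit set by bounded noise. The system is scalar and discrete-time, the input has amplitude at most one, and each output sample has error at most $\varepsilon>0$. With steady-state sinusoidal tests at $N$ frequencies, the radius of the consistency set for zero measurements exceeds $\varepsilon$ by at least order $N^{-2}$. We show that this limitation comes from the waveform. For impulse responses of length $n$, we construct an input of length $O(n^2)$ whose radius is exactly $\varepsilon$. This order is optimal, and a binary input achieves the same radius with length $O(n^2\log n)$. For transfer functions analytic and bounded by $K>\varepsilon$ on a disk of radius $\rho>1$, the smallest excess radius after $T$ samples is $\rho^{-\Theta(\sqrt T)}$. One explicit input, independent of $K$, $\rho$, and $\varepsilon$, attains this rate. No deterministic feedback experiment improves the order of the exponent.
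\end{abstract}
\begin{keyword}
Bounded error identification, input design, set membership estimation, sample complexity, square waves, Farey fractions.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Robust control design needs a model together with a guaranteed bound on its error. Worst-case identification obtains such bounds from prior information about the system and a bound on the noise amplitude \citep{HJN1991,MT2005}. The guarantees are governed by the size of the consistency set, which contains the systems that the data cannot exclude. If the input is bounded by one and the noise by $\varepsilon$, the constant gains $\pm\varepsilon$ can never be separated. No experiment can therefore guarantee a radius below $\varepsilon$. The basic question is how quickly this noise floor can be approached.

For $N$ equally spaced frequency response samples of an exponentially stable system, \citet{ChenGu2002} bounded the excess radius by $O(N^{-1})$. Recently, \citet{HS2026} improved this to $O(N^{-2})$ and proved a matching lower bound. Their work, which is our starting point, settles the rate for this measurement model. However, a frequency response sample comes from a particular experiment, in which the input is a sinusoid. This leaves open whether the polynomial rate belongs to the identification problem or to the choice of input.

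The time-domain literature has mainly considered errors within a fixed factor of the floor. Inputs that contain every binary word of length $n$ reach the floor for impulse responses of length $n$, even in the $\ell_1$ norm \citep{Makila1991,TDT1993}. They have exponential length, which is unavoidable in $\ell_1$ \citep{DTT1993,PT1994}. For the $\mathcal H_\infty$ norm, \citet{HWG1996} proved that length of order $n^2$ is necessary and sufficient to come within a fixed factor larger than one. \citet{HPW1998} extended this to rational models. We know of no earlier input of subexponential length that attains the factor one. Other work on finite-sample input design treats Gaussian noise, for which sinusoids are optimal up to constants \citep{TBPR2017}, and state-space parameters under bounded noise \citep{SWC2026}.

We determine the order of the experiment length needed to reach or approach the floor, over all amplitude-bounded inputs. Sections~\ref{sec:notation} and~\ref{sec:problem} state the problem. Section~\ref{sec:covers} contains the main construction: an input of length $O(n^2)$ whose peak output is at least the $\mathcal H_\infty$ norm, with constant exactly one, for every impulse response of length $n$. The proof writes every unit sinusoid as an exact average of square waves that switch between two neighboring rational frequencies. Section~\ref{sec:bounds} applies this to the prior class of \citet{HS2026}. The optimal excess radius after $T$ time samples is $\rho^{-\Theta(\sqrt T)}$, where $\rho>1$ is the radius of analyticity. Thus an excess $\gamma$ requires $\Theta(\log^2(1/\gamma))$ time samples, whereas steady-state sinusoidal testing requires $\Omega(\gamma^{-1/2})$ frequencies. Section~\ref{sec:example} gives a small example, and Section~\ref{sec:conclusion} lists what remains open.

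\section{Notation}\label{sec:notation}
We write $j=\sqrt{-1}$. A system is a transfer function $H(z)=\sum_{k\ge0}h_kz^k$ with a real, scalar, absolutely summable impulse response. Its norm and its tail are
\[
 \norm{H}_\infty=\max_{\theta}|H(e^{j\theta})|,\qquad
 \tau_n(H)=\sum_{k\ge n}|h_k|.
\]
The set $\Fir_n$ contains the finite impulse response (FIR) systems with $h_k=0$ for $k\ge n$. For $\rho>1$, the set $\Hclass$ contains the systems that are analytic and bounded by $K$ on $|z|<\rho$. Cauchy's estimate $|h_k|\le K\rho^{-k}$ gives
\begin{equation}\label{eq:tail}
 \tau_n(H)\le\frac{K\rho}{\rho-1}\,\rho^{-n},\qquad H\in\Hclass.
\end{equation}

The square wave is $\sq(x)=(-1)^{\lfloor x\rfloor}$. The median of three numbers, which may be infinite, is denoted by $\med$. Two fractions $p_1/q_1$ and $p_2/q_2$ with positive denominators are \emph{Farey neighbors} if $|p_1q_2-p_2q_1|=1$. Their distance is then $1/(q_1q_2)$.

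\section{Problem Formulation}\label{sec:problem}
An unknown system $H_0\in\Sclass$, with impulse response $h^0$, is driven by an input $u\in[-1,1]^T$, where $T\ge1$ and $u_t=0$ for $t<0$. The measurements are
\begin{equation}\label{eq:data}
 y_t=(h^0*u)_t+\eta_t,\qquad |\eta_t|\le\varepsilon,\quad 0\le t<T,
\end{equation}
with $\varepsilon>0$. We consider two priors:
\begin{equation}\label{eq:priors}
 \Sclass=\Fir_n,\qquad\text{or}\qquad
 \Sclass=\Hclass\ \text{ with }\rho>1,\ K>\varepsilon.
\end{equation}
The consistency set is
\[
 \Tset_u(y)=\{H\in\Sclass:|y_t-(h*u)_t|\le\varepsilon,\ 0\le t<T\}.
\]
An algorithm $\mathcal A$ maps data to a model. It is interpolatory if $\mathcal A(y)\in\Tset_u(y)$ whenever this set is nonempty. Its global error is
\[
 E(\mathcal A)=\sup_y\ \sup_{H\in\Tset_u(y)}\norm{H-\mathcal A(y)}_\infty.
\]
Following \citet{HS2026}, we work with the radius of the consistency set for zero measurements,
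\begin{equation}\label{eq:radius}
 r(u)=\sup_{H\in\Tset_u(0)}\norm{H}_\infty.
\end{equation}
Its role is explained by a standard fact \citep[Chapter~10]{SS1998}.

\begin{lemma}\label{lem:standard}
Under \eqref{eq:data}--\eqref{eq:priors}, every algorithm satisfies $E(\mathcal A)\ge r(u)\ge\varepsilon$. The supremum of $E(\mathcal A)$ over interpolatory algorithms equals $2r(u)$.
\end{lemma}
\begin{proof}
The constant system $\varepsilon$ belongs to $\Tset_u(0)$. If $H\in\Tset_u(0)$, then $-H\in\Tset_u(0)$. Hence every algorithm has error at least $\norm H_\infty$, and one with $\mathcal A(0)=H$ has error at least $2\norm H_\infty$. Finally, $H_1,H_2\in\Tset_u(y)$ implies $(H_1-H_2)/2\in\Tset_u(0)$.
\end{proof}

A deterministic feedback experiment chooses $u_t$ as a function of $y_0,\ldots,y_{t-1}$. Its consistency set for zero measurements is $\Tset_u(0)$, where $u$ is the input that it generates when $y=0$. Lower bounds on $r(u)$ that hold for all $u$ therefore apply to feedback experiments too.

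Our objective is to determine how small the excess $r(u)-\varepsilon$ can be for a given length $T$.

\section{Exact Covers}\label{sec:covers}
We first reduce the input design problem to representing sinusoids as convex combinations of input windows. We then obtain such representations from square waves. This gives a binary input of nearly optimal length and, after a refinement, an input whose length has optimal order.

\subsection{Covers and sinusoids}
\begin{definition}\label{def:cover}
An input $u\in[-1,1]^T$ is an \emph{exact cover of order $n$} if
\begin{equation}\label{eq:cover}
 \max_{n-1\le t<T}|(h*u)_t|\ge\norm H_\infty
 \quad\text{for all }H\in\Fir_n.
\end{equation}
\end{definition}
The fractional covers of \citet{HWG1996} allow a fixed factor smaller than one on the right-hand side. For the prior $\Fir_n$, an exact cover has $r(u)=\varepsilon$.

Fix $n$ throughout this section. A \emph{window} of a sequence is a vector of $n$ consecutive entries. Let $\Hull(u)\subset\R^n$ be the convex hull of the windows of $u$ and their negatives. We say that $u$ \emph{synthesizes} $\alpha\in\R$ if
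\[
 c_{\alpha,\varphi}=\bigl(\cos\pi(\alpha k+\varphi)\bigr)_{k=0}^{n-1}\in\Hull(u)
 \quad\text{for all }\varphi\in\R.
\]
For a finite input, $\Hull(u)$ is compact, so the set of synthesized frequencies is closed. This set is symmetric about zero. A concatenation synthesizes every frequency synthesized by one of its parts.

\begin{lemma}\label{lem:reduction}
An input that synthesizes every $\alpha\in[0,1]$ is an exact cover of order $n$.
\end{lemma}
\begin{proof}
For $H\in\Fir_n$, let $\Lambda(x)=\sum_{k=0}^{n-1}h_{n-1-k}x_k$. On the window ending at time $t$, its value is $(h*u)_t$. Hence $|\Lambda|$ is bounded on $\Hull(u)$ by the left-hand side of \eqref{eq:cover}. Moreover,
\[
 \Lambda(c_{\alpha,\varphi})
 =\Re\left\{e^{j\pi(\alpha(n-1)+\varphi)}\,\overline{H(e^{j\pi\alpha})}\right\}.
\]
Since $h$ is real, this equals $\norm H_\infty$ for some $\alpha\in[0,1]$ and some $\varphi$.
\end{proof}

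\subsection{Switched square waves}
A unit sinusoid can reach the amplitude limit, so a representation of it leaves no room for rescaling an approximation. We need exact identities. Let $f(v)=\sin\pi v$ on $[0,1]$ and $f(v)=0$ elsewhere. The classical formula for the first harmonic of a square wave can be written as
\begin{equation}\label{eq:harmonic}
 \cos\pi x=\frac\pi2\int\sq(x+v)f(v)\,dv,
 \qquad \frac\pi2\int f(v)\,dv=1.
\end{equation}
To check it for $0\le x<1$, split the integral at $v=1-x$. Both sides change sign when $x$ increases by one.

Thus a sinusoid is a square wave of the same frequency, averaged over a random phase offset. The key observation is that the offset may move in time, as long as its distribution at each instant is unchanged. We let it move so that only two prescribed frequencies occur.

Call a finite measure $\Pi$ on compact intervals of positive length \emph{admissible} if
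\begin{equation}\label{eq:admissible}
 \Pi\{I:v\in I\}=f(v)\quad\text{for almost every }v.
\end{equation}
Given $\alpha_1<\alpha<\alpha_2$, set
\[
 \sigma_1=\alpha-\alpha_1,\qquad \sigma_2=\alpha_2-\alpha,\qquad
 \kappa=\sigma_1^{-1}+\sigma_2^{-1}.
\]
For $I=[a,b]$, let $Z_I$ be a continuous periodic function that rises from $a$ to $b$ with slope $\sigma_2$ and falls back with slope $-\sigma_1$. Its period is $P_I=\kappa|I|$, and its time origin may be chosen freely. The phase
\begin{equation}\label{eq:phase}
 \psi_{I,t}(s)=\alpha s+\varphi+Z_I(s-t)
\end{equation}
has slope $\alpha_2$ during a rise and slope $\alpha_1$ during a fall.

\begin{lemma}\label{lem:average}
If $\Pi$ is admissible, then for every $k$,
\begin{equation}\label{eq:average}
 \cos\pi(\alpha k+\varphi)=\frac{\pi}{2\kappa}
 \int\!\!\int_{-n}^{P_I-n}\!\sq(\psi_{I,t}(k))\,dt\,\Pi(dI).
\end{equation}
The weights in this integral have total mass one.
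\end{lemma}
\begin{proof}
In one period, $Z_I$ crosses $I$ once in each direction. For bounded measurable $F$, this gives
\[
 \int_{-n}^{P_I-n}F(Z_I(k-t))\,dt=\kappa\int_IF(v)\,dv.
\]
By \eqref{eq:admissible}, integration against $\Pi$ gives $\kappa\int F(v)f(v)\,dv$. Now apply \eqref{eq:harmonic} with $F(v)=\sq(\alpha k+\varphi+v)$ and with $F=1$.
\end{proof}

Equation~\eqref{eq:average} involves a continuum of switching times and phases. When $\alpha_1=p_1/q_1<\alpha_2=p_2/q_2$ are Farey neighbors, these reduce to integer time shifts. For $L\in\Z\cup\{\pm\infty\}$, define the binary sequence
\begin{equation}\label{eq:wL}
 w_L(k)=\sq\bigl(\med\{\alpha_1k,\ \alpha_2k,\ \alpha_1k+L/q_1\}\bigr),
 \quad k\in\Z.
\end{equation}
The sequence $w_{+\infty}$ switches from frequency $\alpha_1$ to $\alpha_2$ at $k=0$, and $w_{-\infty}$ switches in the opposite direction. For finite $L$, the frequency is $\alpha_2$ between times $0$ and $Lq_2$, and $\alpha_1$ elsewhere.

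\begin{lemma}\label{lem:rounding}
Let $\alpha_1<\alpha_2$ be Farey neighbors, let $A,B\in\R$, and put $\xi=q_1A-\lfloor q_1A\rfloor$. There are integers $t_0,m$ such that, for all $k\in\Z$ and all $x\in[-\infty,\infty]$,
\begin{multline}\label{eq:rounding}
 \sq\bigl(\med\{\alpha_1k+A,\ \alpha_2k+B,\ \alpha_1k+A+x\}\bigr)\\
 =(-1)^m\,w_{\lfloor\xi+q_1x\rfloor}(k+t_0).
\end{multline}
\end{lemma}
\begin{proof}
The linear system
\[
 p_1t_0-q_1m=\lfloor q_1A\rfloor,\qquad
 p_2t_0-q_2m=\lfloor q_2B\rfloor
\]
has determinant $\pm1$, so its solution is integral. For a positive integer $q$ and real $v$, we have $\lfloor v/q\rfloor=\lfloor\lfloor v\rfloor/q\rfloor$. With $L=\lfloor\xi+q_1x\rfloor$, it follows that
\begin{align*}
 \lfloor\alpha_1k+A\rfloor&=\lfloor\alpha_1(k+t_0)\rfloor-m,\\
 \lfloor\alpha_2k+B\rfloor&=\lfloor\alpha_2(k+t_0)\rfloor-m,\\
 \lfloor\alpha_1k+A+x\rfloor&=\lfloor\alpha_1(k+t_0)+L/q_1\rfloor-m,
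\end{align*}
where $\lfloor\pm\infty\rfloor=\pm\infty$. The floor function is nondecreasing, so it commutes with the median. This proves \eqref{eq:rounding}.
\end{proof}

Only a finite block of each sequence is needed. Suppose that $w$ is periodic or antiperiodic with period $q$ on $k\le k_0$, and with period $q'$ on $k\ge k_1$, where $k_0\le k_1$. Shifting by these periods shows that every window of $w$ occurs, up to sign, in the block $k_0-n-q<k<k_1+n+q'$. We call this block the \emph{core} of $w$. Its length is
\begin{equation}\label{eq:core}
 k_1-k_0+2n+q+q'-1.
\end{equation}

\begin{remark}
Mixtures of uniform distributions on intervals are familiar from slice sampling \citep{Neal2003}. Stationary motions with two velocities appear in the zig-zag process \citep{BFR2019}. The connection between the sequences $\lfloor\alpha k+A\rfloor$ and rational approximation is classical in the theory of mechanical words \citep[Chapter~2]{Lothaire2002}.
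\end{remark}

\subsection{A binary cover}
When the two frequencies are close, the offset moves slowly, and a window contains at most one switch. Two binary blocks then synthesize the whole band between them.

\begin{lemma}\label{lem:close}
Let $\alpha_1<\alpha_2$ be Farey neighbors with $q_1q_2\ge2n$. The concatenated cores of $w_{+\infty}$ and $w_{-\infty}$ synthesize every $\alpha\in[\alpha_1,\alpha_2]$. Their total length is at most $2(2n+q_1+q_2-1)$.
\end{lemma}
\begin{proof}
The length follows from \eqref{eq:core} with $k_0=k_1=0$. By closedness, we may assume $\alpha_1<\alpha<\alpha_2$. Let $U$ be uniform on $[0,1]$, and let $\Pi$ be the distribution of
\[
 I=\left[\tfrac1\pi\arcsin U,\ 1-\tfrac1\pi\arcsin(1-U)\right].
\]
A point $v\in[0,1/2]$ belongs to $I$ exactly when $U\le\sin\pi v$. A point $v\in[1/2,1]$ belongs to $I$ exactly when $1-U\le\sin\pi v$. Thus $\Pi$ is admissible. The inequality $\arcsin x\le\pi x/2$ on $[0,1]$ gives $|I|\ge1/2$.

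Since $\sigma_1,\sigma_2\le1/(q_1q_2)\le1/(2n)$, each rise and each fall lasts at least $n$. Hence $\psi_{I,t}$ changes slope at most once on $[0,n-1]$. On this interval it is the maximum or the minimum of two lines $\alpha_1s+A$ and $\alpha_2s+B$. If the slope does not change, we place the unused line far away.

Lemma~\ref{lem:rounding} with $x=\pm\infty$ shows that $(\sq(\psi_{I,t}(k)))_{k=0}^{n-1}$ is, up to sign, a window of $w_{+\infty}$ or $w_{-\infty}$. By Lemma~\ref{lem:average}, $c_{\alpha,\varphi}$ is a convex combination of these vectors.
\end{proof}

\begin{theorem}\label{thm:binary}
For every $n\ge1$, there is an exact cover of order $n$ with entries in $\{-1,1\}$ and length at most $24n^2(1+\ln2n)$.
\end{theorem}
\begin{proof}
Start with the interval $[0/1,1/1]$. Whenever an interval $[p_1/q_1,p_2/q_2]$ has $q_1q_2<2n$, split it at $(p_1+p_2)/(q_1+q_2)$. The endpoints of each new interval are again Farey neighbors.

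An interval in this process is determined by its ordered pair of denominators, because $p_2q_1-p_1q_2=1$ and $0\le p_1<q_1$. The number of splits is therefore at most
\[
 \sum_{q=1}^{2n-1}\frac{2n-1}{q}\le(2n-1)(1+\ln2n).
\]
The final partition has at most $2n(1+\ln2n)$ intervals, and Lemma~\ref{lem:close} applies to each of them.

A final interval has denominators $q$ and $q+q'$, where $qq'<2n$. Their sum is $2q+q'\le2qq'+1\le4n$, so its two cores have total length at most $12n$. Concatenate all cores and apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{A cover of optimal length}
The logarithm in Theorem~\ref{thm:binary} comes from the many short intervals near fractions with small denominators. To remove it, we also use Farey neighbors that are far apart. A window may then contain an entire rise of $Z_I$, and each rise length gives a different sequence $w_L$. We choose $\Pi$ so that these sequences enter \eqref{eq:average} only through a fixed number of averages, and we apply those averages as inputs.

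\begin{lemma}\label{lem:far}
Let $\alpha_1=p_1/q_1$ and $\alpha_2=p_2/q_2$ be Farey neighbors, in either order, with $q_1q_2<2n$. There is an input with entries in $[-1,1]$ and length at most $112n$ that synthesizes every $\alpha$ between them with $|\alpha-\alpha_1|\le1/(20n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:far}.
\end{proof}

\begin{theorem}\label{thm:optimal}
For every $n\ge1$, there is an exact cover of order $n$ with length at most $4500n^2$.
\end{theorem}
\begin{proof}
Consider the ordered pairs $(\alpha_1,\alpha_2)$ of Farey neighbors in $[0,1]$ with $q_1q_2\le20n$. To each pair, assign the closed interval $J$ of length $1/(20n)$ that starts at $\alpha_1$ and extends toward $\alpha_2$. It lies between the two fractions.

Each $J$ is synthesized by an input of length at most $112n$. For $q_1q_2<2n$, this is Lemma~\ref{lem:far}. Otherwise, Lemma~\ref{lem:close} gives length at most $44n$, since $q_1+q_2-1\le q_1q_2\le20n$.

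We claim that these intervals cover $[0,1]$. Let $\alpha\in(0,1)$ be irrational. List $1/1$ followed by the continued fraction convergents of $\alpha$, starting with $0/1$. Consecutive terms are Farey neighbors in $[0,1]$ on opposite sides of $\alpha$, and the denominators tend to infinity. Let $\alpha_2,\alpha_1$, in this order, be the last consecutive terms whose denominators have product at most $20n$. The next term is within $1/(20n)$ of $\alpha_1$, and $\alpha$ lies between it and $\alpha_1$. Thus $\alpha$ belongs to the interval assigned to $(\alpha_1,\alpha_2)$. There are finitely many closed intervals $J$, so they also cover the rationals in $[0,1]$.

Take a minimal subcover. No point belongs to three of its intervals, since one of the three would be contained in the union of the other two. Its intervals thus have total length at most two, and there are at most $40n$ of them. Concatenating their inputs gives length at most $4480n^2$. Lemma~\ref{lem:reduction} completes the proof.
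\end{proof}

\section{Worst-Case Identification Bounds}\label{sec:bounds}
We now use exact covers to bound $r(u)$ for infinite impulse responses. We then prove a lower bound for arbitrary inputs and compare the resulting rate with sinusoidal testing.

\subsection{Upper bound on $r(u)$}
Define an infinite input $u^\star$ as follows. Its first entry is $1$, which is an exact cover of order one. It continues with the covers of Theorem~\ref{thm:optimal} of orders $2,4,8,\ldots$. This input does not depend on the prior, the noise bound, or the stopping time.

\begin{theorem}\label{thm:upper}
Let $u$ consist of the first $T\ge1$ entries of $u^\star$, and let $n$ be the largest order among the covers completed in $u$. Then $n\ge\sqrt T/155$, and every system $H$ satisfies
\begin{equation}\label{eq:certificate}
 \norm H_\infty\le\max_{n-1\le t<T}|(h*u)_t|+2\tau_n(H).
\end{equation}
In particular, for $\Sclass=\Hclass$ with $\rho>1$ and $K>\varepsilon>0$,
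\begin{equation}\label{eq:upper}
 r(u)\le\varepsilon+\frac{2K\rho}{\rho-1}\,\rho^{-\sqrt T/155}.
\end{equation}
\end{theorem}
\begin{proof}
The covers of orders $1,2,4,\ldots,2n$ have total length at most $\frac43\cdot4500(2n)^2=24000n^2$. The last of them is not completed, so $T<24000n^2<(155n)^2$.

Let $G\in\Fir_n$ be the truncation of $H$. Then $\norm H_\infty\le\norm G_\infty+\tau_n(H)$. Also, $|(g*u)_t|\le|(h*u)_t|+\tau_n(H)$, because $|u_t|\le1$. Condition \eqref{eq:cover} involves only complete windows, so it holds for any input that contains an exact cover as a block. Applying it to $G$ proves \eqref{eq:certificate}. For $H\in\Tset_u(0)$, the maximum in \eqref{eq:certificate} is at most $\varepsilon$, and \eqref{eq:tail} gives \eqref{eq:upper}.
\end{proof}

\begin{remark}
The input that contains all binary words of length $n$ also satisfies \eqref{eq:certificate}. It has $n\approx\log_2T$, which gives only the polynomial bound $O(T^{-\log_2\rho})$ on the excess. A fractional cover with a fixed factor $\beta<1$ has $n$ of order $\sqrt T$, but the resulting radius bound tends to $\varepsilon/\beta$. The bound \eqref{eq:upper} needs both exactness and quadratic length.
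\end{remark}

\subsection{Lower bound on $r(u)$}
A short input cannot dwell on every frequency, so some narrow-band filter responds weakly to it. This is the obstruction behind the quadratic lower bound of \citet{HWG1996}. We give a direct proof in the form that we need.

\begin{lemma}\label{lem:blind}
For every $u\in[-1,1]^T$, there are an integer $m\le60\sqrt T$, a frequency $\theta$, and $G\in\Fir_m$ such that
\[
 \sum_k|g_k|\le2,\quad \Re G(e^{j\theta})\ge\frac34,\quad
 \max_{0\le t<T}|(g*u)_t|\le\frac12.
\]
\end{lemma}
\begin{proof}
Set $d=\lceil3\sqrt T/2\rceil$ and $m=24d\le60\sqrt T$. Define
\[
 Y_t(\theta)=\sum_{s=t-m+1}^{t}u_se^{js\theta}.
\]
Since $u$ is real, Parseval's identity gives $\int_0^\pi|Y_t|^2d\theta\le\pi m$. Averaging over $[\pi/6,5\pi/6]$, we find $\theta$ in this interval with
\[
 \sum_{1\le i\le T/d}|Y_{id-1}(\theta)|^2\le\frac32\cdot\frac{Tm}{d}=36T\le(4d)^2.
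\]
We also have $Y_{-1}=0$ and $|Y_t-Y_{t-1}|\le2$. Comparing $t$ with the last time of the form $id-1$ that does not exceed it gives $|Y_t(\theta)|\le6d=m/4$ for $0\le t<T$.

Take $g_k=(2/m)\cos k\theta$ for $0\le k<m$. Then $\sum|g_k|\le2$ and $|(g*u)_t|\le(2/m)|Y_t(\theta)|\le1/2$. Finally,
\[
 \Re G(e^{j\theta})=1+\frac1m\sum_{k=0}^{m-1}\cos2k\theta
 \ge1-\frac1{m\sin\theta}\ge\frac34,
\]
because $m\ge24$ and $\sin\theta\ge1/2$.
\end{proof}

Adding a small multiple of this filter to a constant gain produces a system that is consistent with zero data and has norm larger than $\varepsilon$.

\begin{theorem}\label{thm:lower}
Let $\Sclass=\Hclass$ with $\rho>1$ and $K>\varepsilon>0$. Every $u\in[-1,1]^T$ satisfies
\begin{equation}\label{eq:lower}
 r(u)\ge\varepsilon+\min\left\{\frac\varepsilon2,\
 \frac{K-\varepsilon}{8}\,\rho^{-60\sqrt T}\right\}.
\end{equation}
The same bound holds for deterministic feedback experiments of length $T$.
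\end{theorem}
\begin{proof}
Take $m$, $\theta$, and $G$ from Lemma~\ref{lem:blind}, and set
\[
 b=\min\{2\varepsilon,\ (K-\varepsilon)\rho^{-m}/2\},\qquad
 H=\varepsilon-\frac b2+bG.
\]
For $|z|<\rho$, we have $|H(z)|\le\varepsilon+2b\rho^m\le K$. Since $\varepsilon-b/2\ge0$, we also have $|(h*u)_t|\le\varepsilon-b/2+b/2=\varepsilon$. Thus $H\in\Tset_u(0)$, and
\[
 r(u)\ge\Re H(e^{j\theta})\ge\varepsilon+b/4.
\]
This proves \eqref{eq:lower}. The feedback case follows as explained in Section~\ref{sec:problem}.
\end{proof}

\subsection{Global identification error}
Combining these results gives the order of the shortest experiment for both priors.

\begin{corollary}\label{cor:complexity}
Consider the experiment \eqref{eq:data} with $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For $\Sclass=\Fir_n$, the least length $T_n$ of an input with $r(u)=\varepsilon$ satisfies
\[
 n^2/3600<T_n\le4500n^2.
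\]
\item[(b)] For $\Sclass=\Hclass$ with fixed $\rho>1$ and $K>\varepsilon$,
\[
 \inf_{u\in[-1,1]^T}r(u)=\varepsilon+\rho^{-\Theta(\sqrt T)},\qquad T\to\infty,
\]
with absolute constants in the exponent. More precisely, let $0<\gamma<\min\{\varepsilon/2,(K-\varepsilon)/8\}$. Let $T(\gamma)$ be the least length of an input for which every interpolatory algorithm has $E(\mathcal A)\le2(\varepsilon+\gamma)$. Then
\begin{align*}
 T(\gamma)&\ge\left(\frac1{60}\log_\rho\frac{K-\varepsilon}{8\gamma}\right)^2,\\
 T(\gamma)&\le1+\left(155\log_\rho\frac{2K\rho}{(\rho-1)\gamma}\right)^2.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bound in (a) is Theorem~\ref{thm:optimal}. If $T\le n^2/3600$, the filter in Lemma~\ref{lem:blind} belongs to $\Fir_n$. Then $2\varepsilon G\in\Tset_u(0)$, so $r(u)\ge3\varepsilon/2$. For (b), Lemma~\ref{lem:standard} shows that the error requirement is equivalent to $r(u)\le\varepsilon+\gamma$. The claims follow from \eqref{eq:upper} and \eqref{eq:lower}.
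\end{proof}

\begin{remark}
A similar guarantee is available without knowing $K$, $\rho$, or $\varepsilon$. With $u$ and $n$ as in Theorem~\ref{thm:upper}, let $\widehat H\in\Fir_n$ minimize $\max_t|y_t-(\hat h*u)_t|$. This is a linear program. The truncation of $H_0$ has residual at most $\varepsilon+\tau_n(H_0)$, and hence so does $\widehat H$. Applying \eqref{eq:cover} to their difference gives
\[
 \lVert\widehat H-H_0\rVert_\infty\le2\varepsilon+3\tau_n(H_0).
\]
\end{remark}

\begin{remark}
The same input is order-optimal under polynomial decay. Take the prior $\sum_k(1+k)^s|h_k|\le K$, with $s>0$ and $K>\varepsilon$. Then $\tau_n(H)\le Kn^{-s}$, and the proof of Theorem~\ref{thm:lower} applies with $m^s$ in place of $\rho^m$. The optimal excess is therefore $\Theta(T^{-s/2})$.
\end{remark}

\subsection{Comparison with sinusoidal testing}
The steady-state response to a unit sinusoid of frequency $\theta$ is bounded by $|H(e^{j\theta})|$. A system with $|H(e^{j\theta_i})|\le\varepsilon$ at all test frequencies is thus consistent with zero data, however long the tests last. \citet[Theorem~2]{HS2026} found such a system with excess of order $N^{-2}$ for an equally spaced grid. A variant of their example works for arbitrary frequencies.

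\begin{proposition}\label{prop:sinusoids}
Let $\rho>1$, $K>\varepsilon>0$, and $c=\min\{1/5,(K-\varepsilon)/(4\varepsilon\rho^2)\}$. For any $\theta_1,\ldots,\theta_N$, there is $H\in\Fir_3\cap\Hclass$ with
\[
 \max_i|H(e^{j\theta_i})|\le\varepsilon,\qquad
 \norm H_\infty\ge\varepsilon+\frac{c\,\varepsilon}{8N^2}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sinusoids}.
\end{proof}

Consequently, finitely many steady-state sinusoidal tests never reach the floor, even for three coefficients. An excess $\gamma$ requires $\Omega(\gamma^{-1/2})$ such tests. Under the same input and noise bounds, $u^\star$ needs $O(\log^2(1/\gamma))$ time samples in total.

\section{Numerical Example}\label{sec:example}
The following instance of Lemma~\ref{lem:close} can be checked by hand. Take $n=5$, $\alpha_1=2/5$, and $\alpha_2=1/2$. Up to sign, the windows of $w_{\pm\infty}$ are the five cyclic shifts of $(1,1,1,-1,-1)$. Let $v_i$ be the shift with positive entries at positions $i,i+1,i+2$, with indices modulo five. Every $x\in\R^5$ satisfies
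\[
 x=\sum_{i=0}^4\frac{x_i+x_{i+2}}2\,v_i.
\]
For $x_k=\cos(0.45\pi k)$, these coefficients are approximately
\[
 0.0245,\quad-0.1488,\quad-0.0710,\quad0.2730,\quad0.4827.
\]
Their absolute values sum to one. By Lemma~\ref{lem:close}, the sum is at most one for every phase and every frequency in $[2\pi/5,\pi/2]$. The peak response to a single square wave of period five therefore bounds the gain of every $H\in\Fir_5$ on this whole band. In contrast, steady-state sinusoids at the two band edges give zero output for $(1+z^2)(1-2\cos(2\pi/5)z+z^2)$, whose gain is nonzero inside the band.

\section{Conclusion}\label{sec:conclusion}
We determined the order of the experiment length needed to reach the noise floor in worst-case $\mathcal H_\infty$ identification of scalar discrete-time systems. For FIR systems, the radius equals the noise bound after $\Theta(n^2)$ samples, the same order needed to come within a fixed factor of it. For the class $\Hclass$, the optimal excess is $\rho^{-\Theta(\sqrt T)}$, while steady-state sinusoidal testing is limited to a polynomial rate.

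Our constants are not optimized, and the sharp constant in the exponent is unknown. We also do not know whether binary inputs need the logarithmic factor in Theorem~\ref{thm:binary}. Finally, the results concern the radius $r(u)$ and the guarantee $2r(u)$ shared by all interpolatory algorithms. They locate the error of the best individual algorithm only between these two values.

\appendix
\section{Proof of Lemma~\ref{lem:far}}\label{app:far}
\begin{proof}
Replacing all frequencies by their negatives if necessary, assume $\alpha_1<\alpha_2$.

\emph{Step 1: the input.} For $0\le\xi\le1$, define sequences with entries in $[-1,1]$ by
\begin{equation}\label{eq:W}
 W_\xi^\pm(k)=6\int_{1/6}^{1/3}w_{\lfloor\xi\pm q_1\omega\rfloor}(k)\,d\omega.
\end{equation}
Put $L_0=\lfloor q_1/6\rfloor$. Let $u$ be the concatenation of the cores of the sixteen sequences
\[
 w_{L_0},\qquad w_{L_0+1},\qquad W^+_{i/6},\ W^-_{i/6}\quad(i=0,\ldots,6).
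\]
Each of these is an average of sequences $w_L$ with $|L|\le q_1/3+1$, where either all $L\ge0$ or all $L\le0$. On each side of the interval between $0$ and $Lq_2$, we have $w_L(k+q_1)=(-1)^{p_1}w_L(k)$. By \eqref{eq:core}, each core has length at most
\[
 \left(\frac{q_1}3+1\right)q_2+2n+2q_1-1\le2n+\frac73q_1q_2<7n.
\]
Here we used $2q_1+q_2-1\le2q_1q_2$. Thus $u$ has length at most $112n$.

The substitution $x=\xi\pm q_1\omega$ writes \eqref{eq:W} as a fixed multiple of the integral of $w_{\lfloor x\rfloor}(k)$ between $\xi\pm q_1/6$ and $\xi\pm q_1/3$. These endpoints can be integers only when $6\xi\in\Z$. Hence $W^\pm_\xi$ is affine in $\xi$ on each interval $[i/6,(i+1)/6]$. It follows that $\Hull(u)$ contains all windows of $W_\xi^\pm$ for every $\xi\in[0,1]$. It also contains all windows of $w_0$, since $w_0$ is periodic and agrees with $w_{L_0}$ on $k\le0$.

\emph{Step 2: an admissible measure.} Fix $\varphi$ and $\alpha$. By closedness, we may assume $0<\sigma_1\le1/(20n)$. Set
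\[
 \mu=\sigma_2q_1q_2=1-\sigma_1q_1q_2\in[9/10,1],\qquad \lambda=\mu/6.
\]
Define $f_\uparrow(v)=f(\min\{v,1/2\})$ and $f_\downarrow(v)=f(\max\{v,1/2\})$, so that $f=f_\uparrow+f_\downarrow-1$. Let $a^*$, $b^*$, and $\omega$ be independent, with $\omega$ uniform on $[1/6,1/3]$ and
\[
 \Pr\{a^*\le v\}=f_\uparrow(v),\qquad \Pr\{b^*\ge v\}=f_\downarrow(v).
\]
Let $\Pi_+$ and $\Pi_-$ be the distributions of $[a^*,a^*+\mu\omega]$ and $[b^*-\mu\omega,b^*]$. Since $\mu\omega$ is uniform on $[\lambda,2\lambda]$,
\begin{align*}
 \Pi_+\{I:v\in I\}&=f_\uparrow(v)-\frac1\lambda\int_{v-\lambda}^vf_\uparrow(a-\lambda)\,da,\\
 \Pi_-\{I:v\in I\}&=f_\downarrow(v)-\frac1\lambda\int_{v-\lambda}^vf_\downarrow(a+2\lambda)\,da.
\end{align*}
Let $\Pi_0$ give the interval $[a,a+\lambda]$ the weight $\chi(a)\,da$, where
\[
 \chi(a)=\frac{f_\uparrow(a-\lambda)+f_\downarrow(a+2\lambda)-1}{\lambda}.
\]
This function is bounded and has compact support. It is nonnegative if $a-\lambda\ge1/2$ or $a+2\lambda\le1/2$, since one of the first two terms in the numerator then equals one. Otherwise, $x=1/2-a+\lambda$ and $x'=a+2\lambda-1/2$ are positive, with $x+x'=3\lambda\le1/2$. In that case,
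\[
 \lambda\chi(a)=\cos\pi x+\cos\pi x'-1\ge1-2(x+x')\ge0,
\]
because $\cos\pi x\ge1-2x$ on $[0,1/2]$.

We have $\Pi_0\{I:v\in I\}=\int_{v-\lambda}^v\chi(a)\,da$. The three contributions sum to $f_\uparrow(v)+f_\downarrow(v)-1=f(v)$. Therefore $\Pi=\Pi_++\Pi_-+\Pi_0$ is admissible.

\emph{Step 3: the phases seen by a window.} Every interval has length $\mu\omega$ with $\omega\in[1/6,1/3]$, where $\omega=1/6$ under $\Pi_0$. The durations of a rise and a fall of $Z_I$ satisfy, respectively,
\begin{equation}\label{eq:durations}
 \frac{\mu\omega}{\sigma_2}=\omega q_1q_2<n,\qquad
 \frac{\mu\omega}{\sigma_1}\ge\frac9{10}\cdot\frac16\cdot20n=3n.
\end{equation}
In particular, $P_I\ge3n$. The inner integral in \eqref{eq:average} is over a full period, so we may choose the time origin separately for the three measures. Under $\Pi_+$ and $\Pi_0$, let a rise of $Z_I$ begin at time zero. Under $\Pi_-$, let a rise end at time zero. In all cases, one rise of $\psi_{I,t}$ has $t$ as an endpoint. We split the inner integral at $t=2n$.

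Suppose first that $2n\le t\le P_I-n$. By \eqref{eq:durations}, the rise at $t$ begins after time $n$, and the preceding rise ends before time zero. Thus $\psi_{I,t}$ has slope $\alpha_1$ throughout $[0,n]$. Lemma~\ref{lem:rounding} with $x=0$ shows that $(\sq(\psi_{I,t}(k)))_{k=0}^{n-1}$ is a signed window of $w_0$. It belongs to $\Hull(u)$.

Suppose next that $-n\le t\le2n$. The rise at $t$ and its two adjacent falls together contain $[t-3n,t+3n]$, and hence contain $[0,n]$. During the rise, $\psi_{I,t}(s)-\alpha_1s$ increases by $(\alpha_2-\alpha_1)\omega q_1q_2=\omega$. Therefore, on $[0,n]$,
\begin{equation}\label{eq:three}
 \psi_{I,t}(s)=\med\{\alpha_1s+A,\ \alpha_2s+B,\ \alpha_1s+A\pm\omega\}.
\end{equation}
The sign is negative under $\Pi_-$ and positive otherwise. The first two lines pass through the point $(t,\alpha t+\varphi+Z_I(0))$. Thus $A$ and $B$ depend on $(I,t)$ only through $t$ and the endpoint $Z_I(0)$. Lemma~\ref{lem:rounding} gives
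\begin{equation}\label{eq:final}
 \sq(\psi_{I,t}(k))=(-1)^mw_{\lfloor\xi\pm q_1\omega\rfloor}(k+t_0),
 \quad0\le k<n,
\end{equation}
where $m$, $t_0$, and $\xi\in[0,1)$ are determined by $t$ and $Z_I(0)$.

\emph{Step 4: averaging.} Under $\Pi_0$, the index in \eqref{eq:final} is $L_0$ or $L_0+1$, so the vector belongs to $\Hull(u)$. Under $\Pi_\pm$, the endpoint $Z_I(0)$ is $a^*$ or $b^*$, which is independent of $\omega$. The range $[-n,2n]$ of $t$ does not depend on $\omega$ either. We may therefore integrate \eqref{eq:final} over $\omega$ first. The result is $((-1)^mW_\xi^\pm(k+t_0))_{k=0}^{n-1}$, which belongs to $\Hull(u)$ by Step~1.

Equation~\eqref{eq:average} now expresses $c_{\alpha,\varphi}$ as an average of points of the compact convex set $\Hull(u)$, with nonnegative weights of total mass one. Hence $c_{\alpha,\varphi}\in\Hull(u)$. The input $u$ does not depend on $\alpha$ or $\varphi$, which completes the proof.
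\end{proof}

\section{Proof of Proposition~\ref{prop:sinusoids}}\label{app:sinusoids}
\begin{proof}
The closed interval $[-1/2,1/2]$ cannot be covered by $N$ open intervals of length $1/N$. It therefore contains a point $x_*$ with $|x_*-\cos\theta_i|\ge1/(2N)$ for all $i$. Let
\[
 Q(z)=1+az-cz^2,\qquad a=\frac{4cx_*}{1-c}.
\]
Since $c\le1/5$, we have $|a|\le5c/2$. Direct expansion gives
\[
 |Q(e^{j\theta})|^2=C-4c(\cos\theta-x_*)^2,
\]
where $C=(1+c)^2+a^2+4cx_*^2$. Thus $C=\norm Q_\infty^2\le(1+7c/2)^2\le4$, and $C-c/N^2\ge1$.

Set $H=\varepsilon Q/\sqrt{C-c/N^2}$. The choice of $x_*$ gives $|H(e^{j\theta_i})|\le\varepsilon$ for all $i$. For $|z|<\rho$, we have $|H(z)|\le\varepsilon(1+4c\rho^2)\le K$. Finally,
\[
 \norm H_\infty=\varepsilon\left(1-\frac{c}{CN^2}\right)^{-1/2}
 \ge\varepsilon+\frac{c\,\varepsilon}{8N^2},
\]
as claimed.
\end{proof}

\end{document}
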